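# Maximum Likelihood Threshold of Unmodulated Sparse Regression Codes for Non-coherent SIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple pilot-free code for fading channels splits a set of mutually unbiased bases (MUBs) of $\mathbb C^N$ into $K$ sections and transmits the sum of one vector from each section. The existing recovery guarantee for this sparse regression code (SPARC) needs $K=O(\sqrt N)$, so its rate tends to zero. We prove that the code attains the Shannon limit at every rate up to 0.58 bit per real channel use. It needs no random dictionary, modulation, power allocation or spatial coupling, and the columns may be assigned to sections arbitrarily. Outside outage, non-coherent maximum likelihood detection recovers almost all sections, once a vanishing fraction of low-energy codewords is excluded from the search. In outage, every decoder gets almost all sections wrong. For every higher rate, we prove that the limit is attained when smaller sections are sampled from the MUBs at random. Both results follow from an exact formula for the limiting mutual information, which also covers Gold dictionaries.

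**Index Terms.** Sparse regression codes, mutually unbiased bases, non-coherent detection, outage capacity, all-or-nothing transition.

## I. Introduction

Pilots take a large share of a short packet, which makes codes that work without channel estimates attractive. Kancharana, Sinha and Kannu [1] studied such a code for the single-input multiple-output (SIMO) flat-fading channel. Their codewords are plain sums of MUB vectors, following [2]. They derived the non-coherent maximum likelihood (ML) detector and a greedy approximation to it, which outperformed polar codes in simulations.

Their theorem covers noiseless transmission with $K\le(1+\sqrt N)/2$ sections. A positive rate needs $K$ of order $N/\log N$. This leaves open how good the code itself is at a fixed rate. We determine its exact threshold over a range that includes all the rates reported in the text of [1].

### A. Existing literature on SPARCs

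Joseph and Barron [3] proved that equal-power SPARCs with a Gaussian dictionary achieve capacity under ML decoding, and [4] extended this to Bernoulli dictionaries. Reeves, Xu and Zadik [5] proved an all-or-nothing transition for sparse regression with a Gaussian design. These are the closest results to ours. They all average over a matrix with independent entries.

Efficient decoders reach capacity with random dictionaries by using power allocation [6]–[8] or spatial coupling [9]. Without these modifications, their threshold is $\mathrm{snr}/(1+\mathrm{snr})$ nats per complex channel use, against a capacity of $\log(1+\mathrm{snr})$.

For deterministic dictionaries, average-case arguments reach sparsity of order $N/\log N$ without sharp constants [10]. Explicit restricted isometries have recently reached sparsity $N^{2/3-o(1)}$ [11]. Gaussian behaviour has been proved for convex estimators with deterministic or nearly deterministic matrices [12], [13], and measurements sampled from MUBs are analysed in [14]. These works do not locate the ML threshold of a deterministic SPARC.

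### B. Our contribution

- For rates up to 0.58 bit per real channel use, the section error rate of the unmodulated MUB code tends to zero outside outage and to one in outage (Theorem 1). With an outer code of vanishing redundancy, the block error rate tends to the outage probability.
- At every rate, randomly sampled MUB sections attain the outage probability (Theorem 2).
- In the rate range of Theorem 1, we find the limiting mutual information for every incoherent dictionary that satisfies one fourth-moment inequality (Theorem 3).

Comparing an entropy with the solution of a Hamilton–Jacobi equation, using regularity at contact points, is a method of Mourrat [15]. Controlling overlaps through free-energy concentration and posterior symmetry is also standard [16]. The new step is a differential inequality that needs no randomness in the dictionary. We obtain it by following the output log-density along a single column.

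### C. Outline of the paper

Section II describes the code and the channel. Section III states the decoding guarantees, and Section IV derives the mutual information. Section V concludes. The longer proofs are in the appendices.

### D. Notations

Logarithms are natural, and $x_+=\max(x,0)$. We identify $\mathbb C^N$ with $\mathbb R^n$, $n=2N$, and write $a\cdot b=\operatorname{Re}\langle a,b\rangle$, also for matrices. The Frobenius norm is $\|\cdot\|_F$. Entropy and differential entropy are $H(\cdot)$ and $h(\cdot)$. The symbols $o_P$ and $O_P$ denote orders in probability as $N\to\infty$.

## II. Background/Preliminaries

### A. SPARC encoding

The dictionary consists of unit vectors in disjoint sections $\mathcal A_1,\dots,\mathcal A_K$, with $M\le|\mathcal A_k|\le2M$. The factor two allows the sizes to be powers of two. The message $X=(X_1,\dots,X_K)$ has independent entries, with $X_k$ uniform on $\mathcal A_k$. The codeword is $S=\sum_kX_k$. We put $\lambda=\log M$ and assume throughout that

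$$N\to\infty,\qquad M\to\infty,\qquad r_N:=2K\lambda/n\to r>0. \tag{1}$$

The limiting rate is $r$ nats per complex channel use, or $R=r/(2\log2)$ bits per real channel use (bpcu).

### B. MUB matrices

A complete set of MUBs consists of $N+1$ orthonormal bases of $\mathbb C^N$, with $|\langle a,b\rangle|=N^{-1/2}$ for vectors in different bases. Explicit sets exist when $N$ is a prime power [17]. The dictionary of [1] consists of $N$ of these bases. We use two properties, in which $c_0$ is a constant.

**(A1)** Distinct columns satisfy $|a\cdot b|\le c_0/\sqrt n$.

**(A2)** For every real symmetric $n\times n$ matrix $B$, the sum over all columns satisfies

$$\sum_b\Big(b^TBb-\frac{\operatorname{tr}B}{n}\Big)^2\le c_0\|B\|_F^2 .$$

Condition (A2) is a quantitative version of the condition of Bai and Zhou [18]. Summing it over an orthonormal basis of symmetric matrices gives $KM=O(n^2)$. Hence $\lambda=O(\log n)$ and $M=O(n\lambda)$.

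**Lemma 1.** *Every subset of a complete set of MUBs satisfies (A1) and (A2) with $c_0=2$.*

*Proof.* Condition (A1) is immediate. A complete set is a projective 2-design [19], which means that $\sum_b(b\otimes b)(b\otimes b)^*$ is the identity plus the swap operator. In complex coordinates, the quadratic form of $B$ is $b^*Pb+\operatorname{Re}(b^TQb)$, with $P$ Hermitian and $Q$ complex symmetric. Here $\operatorname{tr}B=2\operatorname{tr}P$ and $\|B\|_F^2=2\|P\|_F^2+2\|Q\|_F^2$.

Let $P_0$ be the traceless part of $P$. The design identity gives $\sum_b(b^*P_0b)^2=\|P_0\|_F^2$ and $\sum_b|b^TQb|^2=2\|Q\|_F^2$. The sum in (A2) is therefore at most $2\|P\|_F^2+4\|Q\|_F^2\le2\|B\|_F^2$. ∎

Both conditions also hold for the Gold dictionary given by the dual of the double-error-correcting BCH code of length $n=2^m-1$, $m$ odd. Its $(n+1)^2$ words have four-wise independent coordinates, so $b^TBb$ has mean $\operatorname{tr}B/n$ and variance at most $2\|B\|_F^2/n^2$.

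### C. SPARC for unknown fading channel

With a fixed number $D$ of antennas, the receiver observes

$$\mathbf Y=S\mathbf h^T+\mathbf V\in\mathbb C^{N\times D}. \tag{2}$$

The vector $\mathbf h\sim\mathcal{CN}(0,\sigma_h^2I_D)$ is unknown at both ends, and $\mathbf V$ has independent $\mathcal{CN}(0,\sigma_v^2)$ entries. We keep $\rho=K/(N\sigma_v^2)$ fixed. The outage probability is

$$P_{\rm out}=\mathbb P\{\log(1+\rho\|\mathbf h\|^2)<r\}.$$

No sequence of codes with rate $r$ and codeword energies at most $(1+o(1))K$ has limiting block error rate below $P_{\rm out}$, even if the receiver knows $\mathbf h$ [20].

## III. Maximum Likelihood Decoding

### A. Maximum likelihood detector

Let $c_m$ be the codeword of message $m$, and let $\varphi$ be the density of $\mathbf V$. Integrating out $\mathbf h$ gives the likelihood

$$q(\mathbf Y|m)=e^{-D\gamma_m}\max_{\mathbf g\in\mathbb C^D}\ \varphi(\mathbf Y-c_m\mathbf g^T)\,e^{-\|\mathbf g\|^2/\sigma_h^2}, \tag{3}$$

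where $\gamma_m=\log(1+\sigma_h^2\|c_m\|^2/\sigma_v^2)=O(\log N)$. The ML detector of [1] maximises (3) over all messages.

We will show that $\|S\|^2/K\to1$ in probability under the assumptions of Theorem 1. Fix any $\epsilon_N\to0$ for which the set

$$\mathcal C_0=\{m:\|c_m\|^2\ge(1-\epsilon_N)K\}$$

contains a fraction $1-o(1)$ of the messages. The section error rate (SER) of a decoder is the expected fraction of sections that it gets wrong.

### B. Performance guarantees of the ML detector

Let $s_*=r/(e^r-1)$. Our condition on the rate is

$$2\sqrt r<1+\sqrt{s_*}. \tag{4}$$

The left side increases with $r$ and the right side decreases. At $R=0.58$ they equal $1.793\ldots$ and $1.807\ldots$, so (4) holds for all $R\le0.58$ bpcu. It also implies $r<1$.

**Theorem 1.** *Assume (4). Let the sections be arbitrary disjoint subsets of a complete set of MUBs, with $\|\mathbb ES\|^2=o(K)$. Fix $\mathbf h\ne0$.*

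*(a) If $r<\log(1+\rho\|\mathbf h\|^2)$, the maximiser of (3) over $\mathcal C_0$ has SER tending to $0$.*

*(b) If $r>\log(1+\rho\|\mathbf h\|^2)$, every decoder has SER tending to $1$, even if it knows $\mathbf h$.*

*Averaged over the fading, the SER of the detector in (a) thus tends to $P_{\rm out}$, and no decoder does better.*

*Proof.* See Appendix C. ∎

By Lemma 2(c) below, the condition on $\mathbb ES$ holds whenever $K/M\to0$. In particular, it is automatic when the sections use a fixed positive fraction of the $N^2$ columns, as in [1].

An outer code removes the remaining section errors, as in [3].

**Corollary 1.** *In Theorem 1, let every section have the same prime-power size $M\ge K$. Restricting the messages to a suitable coset of a Reed–Solomon code gives limiting rate $r$ and block error rate $P_{\rm out}+o(1)$.*

*Proof.* Choose $\delta_N\to0$ slowly. The probability that there are more than $\delta_NK$ section errors, or that $\|S\|^2>(1+\delta_N)K$, is then at most $P_{\rm out}+o(1)$. The cosets of a Reed–Solomon code with redundancy $2\lceil\delta_NK\rceil$ partition the messages into equal parts. By Markov's inequality, some coset has both a vanishing fraction of codewords above this energy and a vanishing probability of too many errors outside outage. The outer code corrects the errors in all other non-outage cases. The lower bound is the converse in Section II-C. ∎

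Condition (4) can be dropped if the sections are smaller and random. In a *sampled dictionary* with exponent $\alpha$, each section consists of $M=\lfloor N^\alpha\rfloor$ independent uniform draws from the $N^2$ MUB columns. The receiver knows the draws, and messages are lists of indices.

**Theorem 2.** *Let $r>0$ be arbitrary, and use a sampled dictionary with $0<\alpha<s_*$. If $r<\log(1+\rho\|\mathbf h\|^2)$, the unrestricted ML detector has SER tending to $0$, on average over the dictionary. Hence all but a vanishing fraction of these dictionaries have fading-averaged SER at most $P_{\rm out}+o(1)$.*

*Proof.* See Appendix D. ∎

### C. Comparison with existing thresholds

At the rate $72/128$ bpcu used in [1], the threshold in Theorem 1 is $\rho\|\mathbf h\|^2=e^r-1$, or $0.72$ dB. The equal-power threshold of the iterative decoders in [6]–[8] is $r/(1-r)$, or $5.49$ dB. Theorem 1 would therefore not follow from showing that those decoders behave on MUBs as they do on Gaussian matrices.

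## IV. Mutual Information of SPARCs

### A. The Gaussian channel

Consider

$$Y=S+\sigma Z,\qquad Z\sim\mathcal N(0,I_n),\qquad \sigma^2=s/(2\lambda). \tag{5}$$

The signal-to-noise ratio is $r_N/s$, so $s=s_*$ is the Shannon limit. We treat two cases together:

- **(D)** The dictionary is deterministic and satisfies (A1) and (A2), and (4) holds.
- **(S)** The dictionary is sampled, with $\alpha<s_*$.

In case (S), densities, posteriors and entropies are conditional on the dictionary, and expectations include it.

**Theorem 3.** *In either case, if $s\to\bar s>0$, then*

$$\frac2nI(X;Y)\to\min\{r,\ \log(1+r/\bar s)\}.$$

For the proof, fix $0<s_0<s_*$ with $2\sqrt r<1+\sqrt{s_0}$ in case (D), and with $\alpha<s_0$ in case (S).

### B. Switching the sections on

Let $\xi_k$ be independent Bernoulli variables of mean $\tau$. In the rest of this section and in Appendices A and B, we use (5) with $S=\sum_k\xi_kX_k$. The original code is $\tau=1$.

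Let $p$ be the density of $Y$, and let $p_k$ be the density of $W_k=Y-\xi_kX_k$. Then

$$p\ge(1-\tau)p_k. \tag{6}$$

Put $U=-\log p$. Let $\hat S(y)$ and $C(y)$ be the mean and covariance of $S$ given $Y=y$. Differentiation gives

$$\nabla U=\frac{y-\hat S}{\sigma^2},\qquad \nabla\hat S=\frac C{\sigma^2},\qquad G:=\frac{\nabla^2U}{2\lambda}=\frac1s\Big(I-\frac C{\sigma^2}\Big)\preceq\frac Is. \tag{7}$$

In particular, $\sigma\nabla U(Y)=\mathbb E[Z|Y]$. With $t=\tau r_N$, define

$$f(t,s)=\frac2nh(Y)-\log\frac{\pi e}\lambda=\frac2nI(S;Y)+\log s .$$

De Bruijn's identity and its derivative [21] state that $\partial_{\sigma^2}h(Y)=\frac12\mathbb E\operatorname{tr}\nabla^2U(Y)\geq0$ and $\partial^2_{\sigma^2}h(Y)=-\frac12\mathbb E\|\nabla^2U(Y)\|_F^2$. Hence

$$\partial_sf=\tfrac1n\mathbb E\operatorname{tr}G(Y)\in[0,1/s],\qquad \partial_s^2f=-\tfrac1n\mathbb E\|G(Y)\|_F^2. \tag{8}$$

Also $\partial_\tau h(Y)=\int U\,\partial_\tau p$, which gives

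$$\partial_tf=\frac1{K\lambda}\sum_k\mathbb E\,[U(W_k+X_k)-U(W_k)]. \tag{9}$$

A *test column* is a random column $b$ independent of everything else. In case (D), it is a uniform column of a uniformly chosen section. In case (S), it is uniform on all $N^2$ MUB columns. Write $\tilde S=S-\mathbb ES$.

**Lemma 2.** *Assume (A1) and (A2). Let $\tau\in[0,1]$, and let $s\ge0$ be bounded.*

*(a) Let $b$ be a test column and $T=b\cdot(\tilde S+\sigma Z)$. For fixed $x>0$,*

$$\mathbb E[(T-x)_+;\ b\notin\{X_1,\dots,X_K\}]\le M^{-\min\{2,\,x^2/(r+s)\}+o(1)}, \tag{10}$$

$$\mathbb E(T-x)_+\le M^{-\min\{1,\,x^2/(r+s)\}+o(1)}. \tag{11}$$

*(b) $X_k\cdot(W_k-\mathbb ES)\to0$ in mean square, uniformly in $k$.*

*(c) $\|\mathbb ES\|^2\le K\big(K/n+\sqrt{c_0K/M}\big)$.*

*For MUBs, (a) and (b) remain true when the first factor of the inner product is multiplied by a fixed complex number of modulus one.*

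*Proof.* See Appendix A. ∎

### C. A differential inequality

Put $j=\partial_sf(t,s)$. Call a sequence of points $(t,s)$ *regular* if there is a constant $\Gamma$ such that $\tau\le1-1/\Gamma$, $s_0+1/\Gamma\le s\le\Gamma$, and

$$f(t,s+\delta)\ge f(t,s)+j\delta-\Gamma\delta^2\qquad(|\delta|\le1/\Gamma). \tag{12}$$

Let $\omega=1$ in case (D) and $\omega=1/\alpha$ in case (S).

**Lemma 3.** *Along a regular sequence, for a test column $b$ and every fixed $\epsilon>0$,*

$$\mathbb E\big(j-\epsilon-b^TG(Y)b\big)_+^2\le M^{-\omega+o(1)}.$$

**Lemma 4.** *Along a regular sequence, $\partial_tf\ge\min\{1,\partial_sf\}-o(1)$.*

Both lemmas are proved in Appendix B. The idea in case (D) is to follow $p(W_k+uX_k)$ as $u$ goes from $0$ to $1$. By Lemma 3, the density falls at least as fast as $M^{-ju^2}$ until it has lost a factor of about $M$. To rise again before $u=1$, it would need the posterior mean to have an improbably large component along $X_k$. Condition (4) excludes this.

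### D. Proof of Theorem 3

We have $H(X)=nr/2+o(n)$ and $\operatorname{tr}\operatorname{Cov}(S)\le K$. These give the upper bound. By monotonicity in $s$, it suffices to prove the lower bound for fixed $s>s_0$. Smaller $s$ then follows from the value at $s_*$.

Define

$$F(t,s)=\min\{t+\log s,\ \log(s+t)\}.$$

Where the first term is smaller, $t<\log(1+t/s)\le t/s$, so $s<1$. Where the second is smaller, $t>\log(1+t/s)\ge t/(s+t)$, so $s+t>1$. In both regions,

$$\partial_tF\le1,\qquad \partial_tF\le\partial_sF .$$

The function $F$ is Lipschitz on $\{t\ge0,\ s\ge s_0\}$. Averaging over small positive shifts gives a smooth $F^\epsilon$ that satisfies the same two linear inequalities and $|F^\epsilon-F|\le\epsilon$. Set

$$\phi=F^\epsilon-\epsilon\Big(2t+s+\frac1{s-s_0}\Big),\qquad\text{so that}\qquad \partial_t\phi\le\min\{1,\partial_s\phi\}-\epsilon. \tag{13}$$

Fix $0<t_1<r$ and minimise $f-\phi$ over $[0,t_1]\times(s_0,\infty)$. We have $f\ge\log s\ge F-t$ and $f(0,s)=F(0,s)$. The penalty terms therefore force the minimum to be attained in a compact set independent of $N$.

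At a minimiser, $\partial_sf=\partial_s\phi$ and $f(t,s+\delta)-f(t,s)\ge\phi(t,s+\delta)-\phi(t,s)$. The minimisers thus form a regular sequence. If a minimiser has $t>0$, then $\partial_tf\le\partial_t\phi$ there. For large $N$ this contradicts (13) and Lemma 4.

The minimum is therefore attained at $t=0$, where $f-\phi\ge-\epsilon$. Letting $N\to\infty$ and then $\epsilon\to0$ gives $\liminf f(t_1,s)\ge F(t_1,s)$.

Finally, adding independent vectors increases entropy. The output entropy of the full code is therefore at least $h(Y|\xi)\ge h(Y)-K\log2$. Since $K=o(n)$, this gives $f(r_N,s)\ge f(t_1,s)-o(1)$. Let $t_1\uparrow r$. ∎

## V. Conclusion

The unmodulated, equal-power MUB SPARC has the best possible threshold on the non-coherent SIMO channel at rates up to 0.58 bpcu, whatever the assignment of columns to sections. Sampled MUB sections attain that threshold at every rate.

We have not proved the deterministic result beyond (4), which fails near 0.587 bpcu. The results are asymptotic and concern exhaustive search. They do not show that the greedy decoder of [1], or any other efficient decoder, reaches this threshold.

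## Appendix A: Proof of Lemma 2

Let $\Sigma=\sum_k\mathbb EX_kX_k^T$ and $\Sigma_0=\Sigma-(K/n)I$. The matrix $\Sigma_0$ is traceless, and $\operatorname{Cov}(S)\preceq\Sigma$. By Cauchy–Schwarz and (A2),

$$\|\Sigma_0\|_F^2=\sum_k\frac1{|\mathcal A_k|}\sum_{b\in\mathcal A_k}b^T\Sigma_0b\le\sqrt{c_0K/M}\,\|\Sigma_0\|_F .$$

Thus $\|\Sigma_0\|_F^2\le c_0K/M$. Every unit vector $u$ satisfies $(u\cdot\mathbb ES)^2\le K\,u^T\Sigma u$, which proves (c).

Fix $b\in\mathcal A_k$, and write $T=T_0+T_1$ with $T_0=b\cdot(\xi_kX_k-\tau\mathbb EX_k)$. The variable $T_1$ is centred and independent of $(\xi_k,X_k)$. By (A1), uniformly in $b$,

$$\mathbb ET_1^2\le b^T\Sigma b+\sigma^2\le c_0^2K/n+1/M+\sigma^2=o(1),\qquad b\cdot\mathbb EX_k=o(1).$$

Since $b\cdot(W_k-\mathbb ES)=T_1-\tau b\cdot\mathbb EX_k$, this proves (b). Also $|T_0|\le2$ always, and $|T_0|=o(1)$ when $X_k\ne b$.

By (A2), at most $c_0^2\lambda^4K/M$ columns have $|b^T\Sigma_0b|>\lambda^{-2}$. They contribute at most $M^{-2+o(1)}$ to (10). Every other column has $b^T\Sigma b=(r+o(1))/(2\lambda)$.

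Apart from its Gaussian term, $T_1$ is a sum of independent centred terms bounded by $2c_0/\sqrt n=o(1/\lambda)$. For these columns and bounded $\beta$, the inequality $e^z\le1+z+z^2e^{|z|}/2$ therefore gives

$$\mathbb Ee^{2\lambda\beta T_1}\le M^{\beta^2(r+s)+o(1)}.$$

Take $\beta=x/(r+s)$ and use $z_+\le e^{2\lambda\beta z}$, valid for large $N$. This proves (10). The event $X_k=b$ contributes at most $(2+\mathbb E|T_1|)/M$, which proves (11).

Multiplication by a unit complex number is an orthogonal map of $\mathbb R^n$, so the rotated test columns satisfy (A2). For MUBs, their inner products with the other columns are still at most $N^{-1/2}$ in absolute value. The same proof applies. ∎

## Appendix B: Proofs of Lemmas 3 and 4

### Proof of Lemma 3

*Step 1: $\operatorname{Var}U(Y)=O(n\lambda)$.* We apply the Efron–Stein inequality [22]. One coordinate is $Z$, and each section supplies another, consisting of all its randomness. By the Gaussian Poincaré inequality, $Z$ contributes at most $\sigma^2\mathbb E\|\nabla U(Y)\|^2\le n$.

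The quantity $p_k(W_k)$ does not depend on section $k$. That section therefore contributes at most $\mathbb E\Theta_k^2$, where $\Theta_k=\log(p_k(W_k)/p(Y))$.

Let $\pi_k=1-\tau$ if $\xi_k=0$, and $\pi_k=\tau/|\mathcal A_k|$ otherwise. Then $p(Y)\ge\pi_kp_k(W_k)$, so $\Theta_k\le\log(1/\pi_k)$. Integrating over $W_k$ gives $\mathbb Ee^{-\Theta_k}=1$. Hence $\mathbb E\Theta_k^2\le\mathbb E\log^2\pi_k+2=O(\lambda^2)$. The claim follows from $K\lambda=O(n)$.

*Step 2: the trace.* Fix $\kappa>1$. Let $Y^+=S+\kappa\sigma Z$, with negative log-density $U^+$, and put

$$\Xi=U(Y)-U^+(Y^+)+n\log\kappa .$$

Let $S'$ be a fresh sample from the posterior of $S$ given $Y$. Write $\Delta=(S'-S)/\sigma$ and

$$Q=Z\cdot\Delta-\tfrac12\|\Delta\|^2=\frac{\|Y-S\|^2-\|Y-S'\|^2}{2\sigma^2}.$$

Expanding the two Gaussian mixtures gives

$$\Xi=\log\mathbb E_{S'}\exp\Big(-\frac{\kappa-1}\kappa Q+\frac{\kappa-1}{2\kappa^2}\|\Delta\|^2\Big).$$

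Given $Y$, the vectors $S$ and $S'$ are independent and identically distributed. So $\mathbb E[Q|Y]=0$ and $\mathbb E[\|\Delta\|^2|Y]=2\operatorname{tr}C(Y)/\sigma^2$. Jensen's inequality yields

$$\frac{\kappa-1}{\kappa^2}\,\frac{\operatorname{tr}C(Y)}{\sigma^2}\le\mathbb E[\Xi|Y].$$

For $\kappa$ near $1$, (12) gives

$$\frac{\mathbb E\Xi}n=\log\kappa-\frac{f(t,\kappa^2s)-f(t,s)}2\le(\kappa-1)(1-js)+O((\kappa-1)^2).$$

Step 1, applied at both noise levels, gives $\operatorname{Var}\Xi=O(n\lambda)$. Fix $\kappa$ close enough to $1$ and use (7). We obtain

$$\tfrac1n\operatorname{tr}G(Y)\ge j-\epsilon-\zeta,\qquad \mathbb E\zeta^2=O(\lambda/n), \tag{14}$$

where $\zeta=\kappa^2\,\mathbb E[\Xi-\mathbb E\Xi\,|\,Y]/((\kappa-1)sn)$.

*Step 3: the traceless part.* By (8) and (12), $\mathbb E\|G(Y)\|_F^2\le2\Gamma n$. Condition (A2) then bounds

$$\mathbb E\big(b^TG(Y)b-\tfrac1n\operatorname{tr}G(Y)\big)^2$$

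by $O(n/(KM))=O(\lambda/M)$ in case (D), and by $O(1/N)$ in case (S). In each case this bound and $\lambda/n$ are at most $M^{-\omega+o(1)}$. Combining with (14) proves the lemma. ∎

### Proof of Lemma 4

Choose $k$ uniformly. In case (D) let $b=X_k$, and in case (S) let $b$ be a test column. Given $k$, the column $b$ is independent of $W_k$. For $0\le u\le1$, define

$$\ell(u)=\frac{U(W_k+ub)-U(W_k)}\lambda,\qquad\text{so that}\qquad \ell''(u)=2b^TG(W_k+ub)b\le\frac2s .$$

*Step 1: change of measure.* The event $\ell(u)\le x$ says that $p(W_k)\le M^xp(W_k+ub)$. By (6) and a translation, every function $g\ge0$ satisfies

$$\mathbb E[g(W_k+ub,b);\ \ell(u)\le x]\le\frac{M^x}{1-\tau}\,\mathbb Eg(Y,b'), \tag{15}$$

where $b'$ is a test column. Taking $u=x=0$ and $g=(b\cdot\nabla U)^2$ gives $\mathbb E\ell'(0)^2\le\Gamma/(\lambda\sigma)^2=O(1/\lambda)$. Hence, uniformly in $u$,

$$\ell(u)\le u^2/s_0+o_P(1). \tag{16}$$

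Fix $\epsilon>0$ and $0<x<\omega$. Let $u_*$ be the first point at which $\ell=x$, with $u_*=1$ if there is none. By (15), Lemma 3 and Fubini's theorem,

$$\mathbb E\int_0^{u_*}\big(j-\epsilon-\tfrac12\ell''(u)\big)_+^2\,du\le\Gamma M^{x-\omega+o(1)}\to0 .$$

Taylor's formula now gives

$$\ell(u_*)\ge(j-\epsilon)u_*^2-o_P(1). \tag{17}$$

*Step 2: case (D).* Take $x=1-\epsilon$, with $\epsilon$ small enough that we can fix $\theta$ satisfying

$$\sqrt r<\theta<(1+\sqrt{s_0x})/2 .$$

If $\ell$ never reaches $x$, then (17) gives $\ell(1)\ge j-\epsilon-o_P(1)$. Let $\mathcal F$ be the event that $\ell$ reaches $x$ but $\ell(1)<x$. We show that $\mathbb P(\mathcal F)\to0$.

On $\mathcal F$ we have $u_*<1$, and (16) gives $u_*\ge\sqrt{s_0x}-o_P(1)$. Put

$$w=b\cdot(W_k-\mathbb ES),\qquad \psi(u)=b\cdot\big(\hat S(W_k+ub)-\mathbb ES\big).$$

Lemma 2(b) gives $w=o_P(1)$. By (7), $\psi$ is nondecreasing and $\ell'(u)=\frac2s(u+w-\psi(u))$. On $\mathcal F$, the integral of $\ell'$ over $[u_*,1]$ is negative, so

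$$\psi(1)>w+\frac{1+u_*}2 .$$

Apart from an event of vanishing probability, $\mathcal F$ therefore implies both $\psi(1)>\theta$ and $\ell(1)\le x$. By (15), Markov's and Jensen's inequalities, and (11) with $s=0$,

$$\mathbb P\{\psi(1)>\theta,\ \ell(1)\le x\}\le\Gamma M^x\,\frac{\mathbb E(b'\cdot\tilde S-\sqrt r)_+}{\theta-\sqrt r}\le M^{x-1+o(1)}\to0 .$$

Set $\ell^\circ=\ell(1)$. Using (9), we have shown that

$$\partial_tf=\mathbb E\ell^\circ,\qquad \mathbb P\{\ell^\circ\ge\min(1,j)-2\epsilon\}\to1. \tag{18}$$

*Step 3: case (S).* Take $1/s_0<x<1/\alpha$. By (16), $\ell$ stays below $x$ with probability tending to one. Hence $\ell(1)\ge j-\epsilon-o_P(1)$.

Replace the first column of section $k$ by $b$, and let $p^\circ$ be the new output density. Put

$$\ell^\circ=\lambda^{-1}\log\big(p^\circ(W_k)/p^\circ(W_k+b)\big).$$

The new dictionary has the same law as the old one, and $W_k$ does not involve section $k$. By symmetry among the columns, (9) gives $\partial_tf=\mathbb E\ell^\circ$.

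We have $(1-\tau)p_k(y)\le p^\circ(y)\le p(y)+p_k(y-b)/M$. Therefore

$$M^{-\ell^\circ}\le\Gamma\Big(M^{-\ell(1)}\frac{p(W_k)}{p_k(W_k)}+\frac1M\Big).$$

The density ratio on the right has mean one, so it is $O_P(1)$. Thus (18) holds in this case too.

*Step 4: expectations.* In both cases, (6) for the relevant density gives $\mathbb EM^{-\ell^\circ}\le\Gamma$. Hence $\mathbb E(-\ell^\circ)_+\le\Gamma/\lambda\to0$. By (18), $\partial_tf\ge\min(1,j)-2\epsilon-o(1)$, and $\epsilon$ can be arbitrarily small. ∎

## Appendix C: Proof of Theorem 1

All probabilities here are for the fixed $\mathbf h$. If $\mathbf h$ is known, $Y=\mathbf Y\bar{\mathbf h}/\|\mathbf h\|^2$ is a sufficient statistic. It has the form (5) with $s=r_N/(\rho\|\mathbf h\|^2)$. Define $\Lambda(m)=\log(q(\mathbf Y|m)/\varphi(\mathbf V))$.

**Lemma 5.** *In case (D) or (S), if $r<\log(1+\rho\|\mathbf h\|^2)$, then*

$$\Lambda(X)\ge-O(\log N),\qquad \log\sum_me^{\Lambda(m)}\le o_P(N).$$

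*Proof.* For the first bound, take $\mathbf g=\mathbf h$ in (3). For the second, write

$$\sum_me^{\Lambda(m)}=\frac{\sum_mq(\mathbf Y|m)}{\sum_m\varphi(\mathbf Y-c_m\mathbf h^T)}\cdot\frac{\sum_m\varphi(\mathbf Y-c_m\mathbf h^T)}{\varphi(\mathbf V)} .$$

The first factor is the ratio of a probability density to the true density of $\mathbf Y$, so it has mean one. The logarithm of the second factor is nonnegative and has mean $H(X|Y)$. This is $o(N)$ by Theorem 3. Apply Markov's inequality to each. ∎

*Energy.* Lemma 2(b), with $\tau=1$ and $s=0$, gives

$$\sum_k|\langle X_k,\tilde S\rangle-1|=o_P(K). \tag{19}$$

We have $\|\tilde S\|^2=\sum_kX_k\cdot\tilde S-\mathbb ES\cdot\tilde S$, where $\mathbb E\|\tilde S\|^2\le K$ and $\|\mathbb ES\|^2=o(K)$. So $\|\tilde S\|^2$ and $\|S\|^2$ both equal $K+o_P(K)$, as claimed in Section III-A.

*Part (a), Euclidean distance.* Let $\hat m$ be the detected message and $\hat c$ its codeword. Let $\mathbf g$ attain the maximum in (3) for $\hat m$. This is a ridge regression, so $\|\mathbf g\|\le\|\mathbf Y\|_F/\|\hat c\|=O_P(1)$. Put

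$$\Delta=\hat c\,\mathbf g^T-S\mathbf h^T,\qquad Q=2\mathbf V\cdot\Delta-\|\Delta\|_F^2 .$$

With probability tending to one, $X\in\mathcal C_0$. Then $Q/\sigma_v^2\ge\Lambda(\hat m)\ge\Lambda(X)\ge-O(\log N)$.

Choose $\kappa>1$ with $r<\log(1+\rho\|\mathbf h\|^2/\kappa^2)$. Let $\Lambda^+$ be the analogue of $\Lambda$ for the channel with noise $\kappa\mathbf V$. Using the same $\hat m$ and $\mathbf g$ in (3) for that channel,

$$\Lambda^+(\hat m)\ge\frac Q{\kappa\sigma_v^2}+\frac{(\kappa-1)\|\Delta\|_F^2}{\kappa^2\sigma_v^2}-O_P(\log N).$$

Lemma 5 gives $\max_m\Lambda^+(m)\le o_P(N)$. Hence $\|\Delta\|_F^2=o_P(N\sigma_v^2)=o_P(K)$.

Multiplying $\Delta$ by $\bar{\mathbf h}/\|\mathbf h\|^2$ shows that $S$, and hence $\tilde S$, lies within $o_P(\sqrt K)$ of the complex line through $\hat c$. Since $\hat m\in\mathcal C_0$,

$$|\langle\hat c,\tilde S\rangle|\ge K-o_P(K). \tag{20}$$

*Part (a), section errors.* Choose $\sqrt r<x<1$ and an integer $J\geq3$ with $\theta=x/\cos(\pi/J)<1$. Every complex number $z$ has $\operatorname{Re}(\zeta z)\ge|z|\cos(\pi/J)$ for some $J$th root of unity $\zeta$. Applying (10) with $s=0$ to these $J$ rotations gives

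$$\mathbb E\sum_{b\text{ not sent}}\big(|\langle b,\tilde S\rangle|-\theta\big)_+\le KM^{1-\min\{2,x^2/r\}+o(1)}=o(K).$$

Suppose that $\hat m$ has $e$ wrong sections. This bound and (19) give

$$|\langle\hat c,\tilde S\rangle|\le(K-e)+\theta e+o_P(K).$$

By (20), $e=o_P(K)$. Since $e\le K$, the SER tends to zero.

*Part (b).* Let $\bar s=r/(\rho\|\mathbf h\|^2)$. The hypothesis gives $r>\log(1+r/\bar s)\ge r/(r+\bar s)$. Hence $\beta:=1-1/(r+\bar s)>0$.

Split the sections into $J$ groups of nearly equal size, and put $r'=(1-1/J)r$. For large $J$ we still have $r'>\log(1+r'/\bar s)$. For each group $\mathcal K$, apply Theorem 3 to the full code and to the code without $\mathcal K$. Since the $X_k$ are independent,

$$\sum_{k\in\mathcal K}I(X_k;Y)\le I(X;Y)-I(X_{\mathcal K^c};Y|X_{\mathcal K})=N\log\frac{\bar s+r}{\bar s+r'}+o(N).$$

Summing over the groups and then letting $J\to\infty$ gives

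$$\frac1{K\lambda}\sum_kH(X_k|\mathbf Y)\ge\beta-o(1). \tag{21}$$

For small $\epsilon>0$, form the lists

$$\mathcal L_k=\{b\in\mathcal A_k:\ b\cdot(Y-\mathbb ES)\ge1-\epsilon\}.$$

Lemma 2(b) gives $\mathbb P\{X_k\notin\mathcal L_k\}=o(1)$ uniformly in $k$. By (11) with $x=1-2\epsilon$, the average of $\mathbb E|\mathcal L_k|$ is at most $M^{\beta+4\epsilon+o(1)}$.

Let $\hat X$ be any decoder, and put $A=M^{\beta+5\epsilon}$. Distinguish three outcomes: $\hat X_k$ is correct, it is wrong with $X_k\in\mathcal L_k$, or it is wrong with $X_k\notin\mathcal L_k$. Conditioning on the outcome and using $\log z\le\log A+z/A$ gives

$$H(X_k|\mathbf Y)\le\log3+o(\lambda)+\mathbb P\{\hat X_k\ne X_k\}\log A+\mathbb E|\mathcal L_k|/A .$$

Average over $k$ and compare with (21). The SER is at least $\beta/(\beta+5\epsilon)-o(1)$, and $\epsilon$ is arbitrary.

The statement averaged over $\mathbf h$ follows by bounded convergence, since the threshold is met with equality with probability zero. ∎

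## Appendix D: Proof of Theorem 2

Choose $\eta>0$ so small that $r'=(1+\eta)r$ and $\alpha'=(1+\eta)\alpha$ satisfy

$$r'<\log(1+\rho\|\mathbf h\|^2),\qquad \alpha'<r'/(e^{r'}-1).$$

Transmit a uniform message from a sampled dictionary with $K$ sections of size $M'=\lfloor N^{\alpha'}\rfloor$. Lemma 5 applies to this larger code. The number of its messages with $\Lambda(m)\ge\Lambda(X)$ is therefore at most

$$\sum_me^{\Lambda(m)-\Lambda(X)}=e^{o_P(N)}.$$

In each section, now keep the transmitted index and $M-1$ other indices chosen uniformly, and order them at random. The resulting dictionary, message and observation have exactly the law in Theorem 2.

Fix $\delta>0$. A message that differs from $X$ in at least $\delta K$ sections survives this selection with conditional probability at most

$$(M/M')^{\delta K}=e^{-\delta\eta rN(1+o(1))}.$$

By the union bound, with probability tending to one, no such message with $\Lambda(m)\ge\Lambda(X)$ survives. The ML detector then makes fewer than $\delta K$ section errors, which proves the first claim. The second follows by integrating over the non-outage values of $\mathbf h$ and applying Markov's inequality over the dictionary. ∎
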